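\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}

\def\LL{\mathcal{L}}
\def\CC{\mathcal{C}}
\def\FF{\mathcal{F}}
\def\uc{\mathrm{uc}}
\def\lc{\mathrm{lc}}
\def\LC{\mathrm{LC}}
\def\dn{{\downarrow}}

\begin{document}

\title{How Many Lattice Operations Does a Hasse Diagram Take, Given a Distributive Embedding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Lattice Operations Does a Hasse Diagram Take?}
\institute{}
\maketitle

\begin{abstract}
Given a join-embedding into a distributive lattice, the generalized iPred algorithm finds the Hasse diagram of a topologically sorted lattice of size $n$ and width $w$ with $O(nw)$ lattice operations. We determine how far this count can be lowered. For width at most $w$ and at most $m$ Hasse edges, where $12\le w\le n$ and $2n\le m\le 2n\sqrt w$, the answer is $\Theta(m\log(2+n\sqrt w/m))$. Only lattice operations are charged, not the computation between them. Tightness rests on a count of lattices by size, width and number of edges. If the target of the embedding is merely modular, $\Omega(nw)$ operations are needed.

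\medskip\noindent\textbf{Keywords:} Lattices, Hasse diagrams, lower bounds, width
\end{abstract}

\section{Introduction}

Methods of data analysis that rely on closures often deliver a lattice as a bare list of elements, and its Hasse diagram has to be recovered afterwards. In formal concept analysis (FCA) the diagram is what gets drawn, and some bases of association rules are read off its edges. The algorithms proposed for the task include that of \cite{NR99}, the Border algorithm \cite{VML00}, and its refinement iPred \cite{BSVG09}.

Balc\'azar and T\^\i rn\u{a}uc\u{a} \cite{BT11} carried the last two over to arbitrary lattices, accessed through comparisons, meets and joins. On a topologically sorted lattice of size $n$ and width $w$, their Border algorithm makes $O(nw^2)$ operations. Their iPred makes $O(nw)$, but needs an injective join-homomorphism into a distributive lattice, which we call the \emph{host}. No lower bounds are given there. It is thus natural to ask whether $nw$ is the right price when a host is available, and whether distributivity matters to the problem or only to that algorithm.

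For partial orders of width $w$, accessed through comparisons, the cost of reconstruction was studied in \cite{FT88} and shown to be $\Theta(n(w+\log n))$ in \cite{DKMRV11}. The lower bound there, which draws on a count of such orders \cite{BG96}, does not apply to our setting: lattices are much scarcer, and a single comparison in the host may involve many elements. Regardless of width, there are $2^{\Theta(n^{3/2})}$ lattices of size $n$ \cite{KL71,KW80}, and their diagrams have $O(n^{3/2})$ edges \cite{KL71,BR79}. These figures set the target for the data structures of \cite{MSS20}, which take the diagram as given. We know of no published count of lattices in terms of the width.

We settle both questions in terms of the number of operations, with the host accessed, as in \cite{BT11}, through meets, joins and comparisons. After fixing the model in Section~\ref{s:prel}, we prove in Section~\ref{s:lower} that sorted lattices of width at most $w$ with at most $m$ edges require, even with randomization, a number of operations of order
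\[
\Phi(n,w,m)=m\log\Bigl(2+\frac{n\sqrt w}{m}\Bigr),
\]
whenever $12\le w\le n$ and $2n\le m\le 2n\sqrt w$. No diagram has more than $2n\sqrt w$ edges. The bound ranges from $n\log w$ for sparse diagrams to $n\sqrt w$ for the densest ones.

Most of our work goes into showing that this bound is exact up to a constant factor. Section~\ref{s:count} proves that there are only $2^{O(\Phi)}$ such lattices. Section~\ref{s:upper} proves that any distributive host allows us to identify a lattice with a constant number of operations per edge and per bit of information. If the input is not sorted, both bounds grow by $n\log n$. The matching algorithm computes for exponential time between operations, so it is not a practical replacement for iPred. A variant with polynomial overhead makes $O(m\log n)$ operations on sorted lattices.

Section~\ref{s:other} leaves the distributive case. With a modular host, the bound $nw$ cannot be improved at all. For lattices of equivalence relations, an application envisaged in \cite{BT11}, we give join-closed examples on $k$ points with $2^{\Omega(\sqrt k)}$ edges per element, and show that the exponent is right up to a factor of $\log k$. Section~\ref{s:conc} lists some open questions.

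\section{Preliminaries}\label{s:prel}

We follow the notation of \cite{BT11} and refer to \cite{DP02} for background. Lattices are finite, $\LL$ has $n\ge2$ elements, and logarithms are binary. We write $x\prec y$ if $y$ covers $x$, and $\uc(x)$ and $\lc(x)$ for the sets of upper and lower covers of $x$. The Hasse diagram is $H(\LL)=\{(x,y)\mid x\prec y\}$, and $\dn v=\{y\mid y\le v\}$. The word ``above'' allows equality. Two distinct lower covers of $y$ have join $y$, and dually. To \emph{stack} lattices is to identify the top of each with the bottom of the next.

\begin{definition}
A \emph{host} for $\LL$ is a lattice $\LL'$ with an injective map $f:\LL\to\LL'$ such that $f(x\lor y)=f(x)\lor f(y)$ and $f(\bot)=\bot$.
\end{definition}

It follows that $x\le y$ if and only if $f(x)\le f(y)$. Every lattice has a distributive host, the \emph{powerset host}, given by $f(x)=\{p\in\LL\mid x\not\le p\}$.

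An algorithm knows the names $x_1,\ldots,x_n$ of the elements of $\LL$. An \emph{operation} is an evaluation of $f$, or a comparison, meet, join or constant ($\top$ or $\bot$) in either lattice. Elements of $\LL$ are returned by name. Elements of $\LL'$ are returned as opaque references, which can only be passed to further operations. All other computation, including writing the output, is free. A randomized algorithm must be right with probability at least $2/3$ on each input, and is charged its expected number of operations.

We call $\LL$ \emph{sorted} if $x_1,\ldots,x_n$ is a reverse topological sort, that is, if $x_i\le x_j$ implies $j\le i$. We denote by $\CC(n,w,m)$ the set of sorted lattices on these names that have width at most $w$ and at most $m$ edges.

Let $g(e,a)=e\log(2+a/e)$, with $g(0,a)=0$, so that $\Phi(n,w,m)=g(m,n\sqrt w)$. The function $g$ is nondecreasing in both arguments and, by concavity of the logarithm,
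\begin{equation}\label{e:super}
\textstyle\sum_i g(e_i,a_i)\le g\bigl(\sum_i e_i,\sum_i a_i\bigr).
\end{equation}

The following fact links width to covers.

\begin{lemma}\label{l:zigzag}
For every $y$, the set $A(y)=\{y\}\cup\bigcup_{x\prec y}\uc(x)$ is an antichain, and each of its elements other than $y$ covers exactly one element of $\lc(y)$.
\end{lemma}

\begin{proof}
If $x\prec y$ and $x\prec y'\ne y$, then $y'$ is incomparable with $y$ and $x=y\land y'$, so $x$ is unique. Suppose $y'<y''$ in $A(y)-\{y\}$. Then $y\land y'\le y\land y''$. Both are lower covers of $y$, so they coincide, and $y'$ and $y''$ are comparable upper covers of one element. This is impossible.\qed
\end{proof}

\begin{proposition}\label{p:edges}
If $\LL$ has width at most $w$, then $n-1\le|H(\LL)|\le2n\sqrt w$.
\end{proposition}

\begin{proof}
Every element but $\top$ has an upper cover. By Lemma~\ref{l:zigzag},
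\[
\textstyle\sum_x|\uc(x)|\,(|\uc(x)|-1)=\sum_y(|A(y)|-1)\le n(w-1).
\]
By convexity, $d=|H(\LL)|/n$ satisfies $d(d-1)\le w-1$, whence $d\le2\sqrt w$.\qed
\end{proof}

\section{The Lower Bound}\label{s:lower}

A meet or a join in $\LL$ has $n$ possible answers, so a count of lattices alone would lose a factor of $\log n$. We need a large family on which every operation yields at most one bit. We obtain it by deleting incidences from finite planes, the classical way of producing many lattices (cf.~\cite{KL71}).

\begin{theorem}\label{t:lower}
Let $12\le w\le n$ and $2n\le m\le2n\sqrt w$. Every algorithm, even a randomized one, that computes the Hasse diagrams of the lattices in $\CC(n,w,m)$, given with their powerset hosts, makes $\Omega(\Phi(n,w,m))$ operations on one of them. If the lattices are not promised to be sorted, the bound is $\Omega(n\log n+\Phi(n,w,m))$.
\end{theorem}

\begin{proof}
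By Bertrand's postulate there is a prime $q$ with $w/12\le q^2\le w/3$. Take the $q^2$ points and the $q^2$ nonvertical lines of the affine plane over $\mathbb F_q$, which have $q^3$ incidences. The incidence of each point $(a,b)$ with the line of slope $a$ through it is \emph{compulsory}. These incidences form a perfect matching. The others are \emph{optional}.

Given a set of optional incidences, put each point below the lines to which it is linked by a compulsory or a chosen incidence, and add a top and a bottom. Two points lie on at most one common line, so this is a lattice. By the matching, its width is $q^2$, and it has $3q^2$ edges besides the chosen ones.

Stack $t=\lfloor n/(3q^2)\rfloor\ge n/(6q^2)$ such lattices, each with its own choice. This uses $t(2q^2+1)+1\le n$ elements; complete them to $n$ with a chain on top. There are at most $n+tq^2\le4n/3$ edges besides the chosen ones, and the total number of optional incidences is
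\[
S=t(q^3-q^2)\ge nq/12\ge n\sqrt w/42.
\]
Let $\FF$ consist of the lattices in which exactly $s=\min\{\lfloor m/3\rfloor,S/2\}$ of them are chosen. Since $4n/3+m/3\le m$, naming the elements layer by layer from the top, in a fixed way, gives $\FF\subseteq\CC(n,w,m)$. We have $s=\Omega(m)$ and $S/s\ge\max\{2,3S/m\}$. Hence
\[
\log|\FF|=\log\binom Ss\ge s\log(S/s)=\Omega(\Phi(n,w,m)).
\]

On $\FF$, every operation has at most two possible answers. This is clear for comparisons and constants, and an opaque reference reveals nothing. Within one plane, the join of two distinct points is the line through them or the top of that plane's lattice. The join of a point and a line is that line or that top. All other joins are the same throughout $\FF$, and meets are dual.

Suppose that an algorithm has expected cost at most $T$ on each member of $\FF$. If we stop it after $3T$ operations, it is still right with probability at least $1/3$. For some fixed outcome of its coins it is then right on a third of $\FF$, while it has at most $2^{3T}$ different outputs. Thus $2^{3T}\ge|\FF|/3$.

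For unsorted inputs, apply the same argument also to the $(n-2)!$ chains with a fixed top and bottom. There, a meet or a join is one of its two arguments.\qed
\end{proof}

\section{Counting Lattices of Given Width}\label{s:count}

The lattices just built are very special: they are stacks of pieces of size $O(w)$. In a general lattice of width $w$, long chains may be linked in many other ways. We show that this freedom changes the exponent of the count by a constant factor only.

\begin{theorem}\label{t:count}
If $1\le w\le n$ and $n-1\le m\le2n\sqrt w$, then $\log|\CC(n,w,m)|=O(\Phi(n,w,m))$.
\end{theorem}

We will describe a lattice by a short sequence of graphs on $2w$ vertices without cycles of length four ($C_4$-free graphs). Three lemmas are needed. The first one is essentially known \cite{KW82,Fur94}, and the Appendix proves it in the form we use.

\begin{lemma}\label{l:c4}
There are $2^{O(g(e,\nu^{3/2}))}$ $C_4$-free graphs with $e$ edges on $\nu$ labeled vertices.
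\end{lemma}

Let $\LL$ have width at most $w$. By Dilworth's theorem, we can fix a partition of $\LL$ into chains numbered $1,\ldots,w$, some possibly empty. Let $c(x)$ be the number of the chain of $x$. For $Y\subseteq\LL$, let $e(Y)=\sum_{y\in Y}|\lc(y)|$. For an antichain $A$, let $G(A)$ be the bipartite graph on two copies of $\{1,\ldots,w\}$ with an edge $(c(x),c(y))$ whenever $x\prec y\in A$.

\begin{lemma}\label{l:graph}
The graph $G(A)$ has $e(A)$ edges and is $C_4$-free.
\end{lemma}

\begin{proof}
The first claim holds because $c$ is injective on $A$ and on each $\lc(y)$. For the second, let $y\ne y'$ in $A$ have lower covers $x$ and $x'$ on one chain, say with $x\le x'$. Then $x\le y\land y'<y$, so $x=y\land y'$. Hence the only possible common neighbor of $c(y)$ and $c(y')$ is $c(y\land y')$.\qed
\end{proof}

By Lemma~\ref{l:c4}, denser graphs cost fewer bits per edge. We therefore look for antichains that carry many edges.

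\begin{lemma}\label{l:heavy}
Every $Y\subseteq\LL$ contains an antichain $A$ with $e(A)\ge(e(Y)/n)^3/16$.
\end{lemma}

\begin{proof}
Assume $e(Y)>0$. View the pairs $x\prec y$ with $y\in Y$ as a bipartite graph between $\LL$ and a copy of $Y$. It has at most $2n$ vertices, so repeatedly deleting vertices of degree less than $e(Y)/(2n)$ cannot remove all the edges. What remains has minimum degree $\delta\ge e(Y)/(2n)$. Take a remaining vertex $y$ on the side of $Y$, and let $A$ consist of $y$ and the vertices at distance two from it in the remaining graph. By Lemma~\ref{l:zigzag}, $A$ is an antichain with at least $1+\delta(\delta-1)\ge\delta^2/2$ elements. Each has at least $\delta$ lower covers.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:count}]
We encode each $\LL\in\CC(n,w,m)$ in $O(\Phi)$ bits. As $m\ge n-1$ and $g$ is monotone, $n\log(2w)=O(\Phi)$. So we can afford to write down $c(x)$ for all $x$. The order within each chain is then known, since $\LL$ is sorted.

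It now suffices to encode the sets $c(\lc(y))$ and $c(\uc(x))$ for all $x$ and $y$. Indeed, the edges going up from chain $i$ to chain $j$ form a matching, and these sets tell us its endpoints. The matching preserves order: if $x\prec y$ and $x'\prec y'$ with $x<x'$ and $y'\le y$, then $x'$ lies strictly between $x$ and $y$. So it is determined by its endpoints. By duality, we only treat the sets $c(\lc(y))$.

Start with $Y=\LL-\{\bot\}$ and let $m_j=m/2^j$. For each $j=0,1,\ldots$ with $m_j>n$, run a \emph{phase}: while $e(Y)>m_j/2$, remove from $Y$ an antichain given by Lemma~\ref{l:heavy}. Let $Y_j$ be the set removed in phase $j$. That phase starts with $e(Y)\le m_j$, and each of its antichains has $e(A)\ge(m_j/n)^3/128$. Therefore $e(Y_j)\le m_j$, and $Y_j$ is a union of at most
\[
h_j=128\,n^3/m_j^2
\]
antichains. There are $O(\log(2w))$ phases, and at the end $e(Y)\le n$. With $O(n\log(2w))$ bits we record the phase of each element, if it has one, and list $c(\lc(y))$ explicitly for the $y$ left in $Y$.

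The antichains used in a phase might be expensive to name, so we replace them. Split $Y_j$ into levels $A_1,\ldots,A_h$ by repeatedly removing all its maximal elements. The number $h$ is the size of a longest chain in $Y_j$, so $h\le h_j$. Write down $G(A_1),\ldots,G(A_h)$ in this order, each as its number of edges followed by its index among the $C_4$-free graphs with that many edges.

These graphs determine $c(\lc(y))$ for all $y\in Y_j$. Since $\bot\notin Y_j$, the graph $G(A_i)$ shows which chains meet $A_i$. Going down a chain, the elements of $Y_j$ belong to strictly increasing levels. So on each chain that meets $A_i$, the element of $A_i$ is the highest element of $Y_j$ not in an earlier level. The neighbors of that chain in $G(A_i)$ form the required set.

By Lemmas~\ref{l:c4} and~\ref{l:graph} and by (\ref{e:super}), the number of bits spent on $Y_j$ is at most a constant times
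\[
g(m_j,h_jw^{3/2})=m_j\log\Bigl(2+128\Bigl(\frac{n\sqrt w}{m_j}\Bigr)^{3}\Bigr)
\le\frac m{2^j}\Bigl(7+3j+3\log\Bigl(2+\frac{n\sqrt w}m\Bigr)\Bigr).
\]
The sum over $j$ is $O(\Phi)$.\qed
\end{proof}

For $w=n$, the next statement is the estimate of \cite{KL71,KW80}.

\begin{corollary}
There is a constant $w_0$ such that, for $w_0\le w\le n$, the number of nonisomorphic lattices of size $n$ and width at most $w$ is $2^{\Theta(n\sqrt w)}$.
\end{corollary}

\begin{proof}
Take $m=\lfloor2n\sqrt w\rfloor$. The upper bound follows from Proposition~\ref{p:edges} and Theorem~\ref{t:count}. The family $\FF$ of Theorem~\ref{t:lower} has $2^{\Omega(n\sqrt w)}$ members. An isomorphism between two of them preserves the layers, which have at most $w$ elements each. So an isomorphism class contains at most $2^{n\log w}$ members.\qed
\end{proof}

\section{Distributivity and the Matching Upper Bound}\label{s:upper}

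A count alone gives no algorithm, since an informative question could take many operations to set up. We show that this does not happen with a distributive host. Throughout this section, $\mu$ is a probability distribution that is positive on all the lattices allowed as inputs.

\begin{theorem}\label{t:entropy}
For every such distribution $\mu$ on the sorted lattices of size $n$, there is a deterministic algorithm that, given $\LL$ with any distributive host, computes $H(\LL)$ with $O(|H(\LL)|+\log(1/\mu(\LL)))$ operations.
\end{theorem}

As a first step, we check that the host adds at most $n$ bits of uncertainty.

\begin{lemma}\label{l:normal}
For every distributive host of $\LL$ there is a set $P\subseteq\LL$ such that no answer to an operation changes if we replace the host by the powerset of $P$, with $f(x)=\{p\in P\mid x\not\le p\}$. Moreover, $x\le y$ if and only if every $p\in P$ above $y$ is above $x$.
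\end{lemma}

\begin{proof}
By Birkhoff's theorem, we may regard the host as a lattice of subsets of a set $V$, under union and intersection, with $\bot=\emptyset$ and $\top=V$. For $v\in V$, the set $\{x\mid v\notin f(x)\}$ contains $\bot$ and is closed downwards and under joins. So it equals $\dn p(v)$ for some $p(v)\in\LL$. Let $P=p(V)$. Taking preimages under $p$ embeds the powerset of $P$ into that of $V$, preserves the operations and constants, and sends the new $f(x)$ to the old one. The last claim restates that $x\le y$ if and only if $f(x)\subseteq f(y)$.\qed
\end{proof}

From now on the host has this form, and the pair $(\LL,P)$ is called an \emph{instance}. The algorithm is not told $P$.

\subsection{Weighted Searches}

A \emph{search} is a sequence of tests $t_1,\ldots,t_r$, each taking $O(1)$ operations, in which a positive test can only be followed by positive ones. Its \emph{outcome} is the index of the first positive test, or $r+1$ if there is none. We will bias searches according to the inputs that remain possible. This idea is due to Fredman \cite{Fre76}, and is used for partial orders in \cite{DKMRV11}.

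\begin{lemma}\label{l:search}
Give the outcomes nonnegative weights $M_1,\ldots,M_{r+1}$ with sum $M$. If the true outcome $j$ has $M_j>0$, it can be found with $O(1+\log(M/M_j))$ operations.
\end{lemma}

\begin{proof}
Let $i$ be a weighted median of the outcomes not yet excluded, and perform those of $t_{i-1}$ and $t_i$ that exist. Either the outcome is $i$, or at least half of the remaining weight is excluded and we repeat.\qed
\end{proof}

Give the instance $(\LL,P)$ the weight $2^{-n}\mu(\LL)$. An instance is \emph{alive} if it agrees with all the answers received so far. The total weight $M$ of the alive instances starts at no more than $1$, and never falls below the weight of the true instance. Hence it can be halved at most
\[
I=n+\log(1/\mu(\LL))
\]
times. In each search, weigh an outcome by the alive instances that produce it. Then the logarithms in Lemma~\ref{l:search} telescope, and \emph{any $s$ searches take $O(s+I)$ operations in total}.

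\subsection{A Weighted iPred Algorithm}

Let $\LL$ be sorted, and let $X_i=\{x_1,\ldots,x_i\}$. This set is closed upwards, so its covering pairs are covering pairs of $\LL$. For the same reason,
\[
U_i=f(x_1)\land\dots\land f(x_i)=P-X_i,
\]
with $U_0=\top$. In particular, $x_i\in P$ if and only if $U_{i-1}\not\le U_i$.

On reaching $x=x_k$, we will know the order on $X_{k-1}$ and the set $P\cap X_{k-1}$. For $v\in X_{k-1}$, let $y_1,\ldots,y_d$ be the lower covers of $v$ in $X_{k-1}$, in order of appearance. Where iPred keeps one value $\LC[v]$, we keep all its successive values $\LC_j[v]=f(y_1)\land\dots\land f(y_j)$. Two kinds of search are used. The first looks for evidence of an upper cover of $x$ that is still missing.

\begin{lemma}\label{l:first}
Let $Z\subseteq\uc(x)$ and $W=\bigwedge_{z\in Z}f(z)$. The test
\begin{equation}\label{e:first}
W\not\le f(x)\lor U_i\qquad(1\le i<k)
\end{equation}
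is positive if and only if some $p\in P\cap X_i$ is above $x$ and above no member of $Z$. If all these tests are negative then, for $y\in X_{k-1}$, we have $x\le y$ if and only if every $p\in P$ above $y$ is above a member of $Z$.
\end{lemma}

\begin{proof}
For $p\in P$, the conditions $p\in W$, $p\notin f(x)$ and $p\notin U_i$ say, respectively, that $p$ is above no member of $Z$, that $x\le p$, and that $p\in X_i$. This gives the first claim. For the second, every $p\in P$ above $y$ lies in $X_{k-1}$. So it is above $x$ exactly when it is above a member of $Z$, and Lemma~\ref{l:normal} applies.\qed
\end{proof}

The second kind applies the iPred test of \cite{BT11} to the successive values of $\LC[v]$.

\begin{lemma}\label{l:second}
Let $x<v$. The test
\begin{equation}\label{e:second}
f(v)\not\le f(x)\lor\LC_j[v]\qquad(1\le j\le d)
\end{equation}
is positive if and only if one of $y_1,\ldots,y_j$ is above $x$. If all these tests are negative, then $x\prec v$.
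\end{lemma}

\begin{proof}
By distributivity, the right-hand side is $\bigwedge_{l\le j}f(x\lor y_l)$. Each $x\lor y_l$ equals $y_l$ if $x\le y_l$, and equals $v$ otherwise. This gives the first claim. If $v$ does not cover $x$, then $x<y\prec v$ for some $y$, which lies in $X_{k-1}$.\qed
\end{proof}

Given an element $u$ known to satisfy $x<u$, the procedure descend$(u)$ finds an upper cover of $x$ in $\dn u$. It repeats the following \emph{round}.
\begin{enumerate}
\item Call $y\in X_{k-1}\cap\dn u$ \emph{likely} if the alive instances in which $x\le y$ have total weight greater than $M/2$. The element $u$ itself is likely. Choose a minimal likely element $v$.
\item Test whether $f(x)\le f(v)$. If not, the round ends.
\item Otherwise perform search (\ref{e:second}) for $v$. If no test is positive, return $v$. If the first positive test is the $j$-th, replace $u$ by $y_j$.
\end{enumerate}

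\begin{algorithm}[H]
$H=\emptyset$; $U_0=\top$\;
\For{$k=1,\ldots,n$}{
  $x=x_k$; $Z=\emptyset$; $W=\top$\;
  \While{search {\rm(\ref{e:first})} has an outcome $i<k$}{
    $v={}$descend$(x_i)$\;
    add $v$ to $Z$; $W=W\land f(v)$\;
  }
  deduce the elements above $x$, and hence $\uc(x)$, by Lemma~\ref{l:first}\;
  \For{$v\in\uc(x)$}{
    add $(x,v)$ to $H$, and compute the next value of $\LC[v]$\;
  }
  $U_k=U_{k-1}\land f(x)$; test whether $x\in P$\;
}
\medskip
\caption{The Weighted iPred Algorithm}\label{a:main}
\end{algorithm}

\begin{proof}[of Theorem~\ref{t:entropy}]
By Lemmas~\ref{l:first} and~\ref{l:second} and induction on $k$, every deduction made by Algorithm~\ref{a:main} is valid in all alive instances, among them the true one. It remains to bound the number of steps.

A round that does not return at least halves $M$. This is clear if the test in step~2 fails, since $v$ was likely. Otherwise we learn that $x\le y_j$, and $y_j$ was not likely, by the minimality of $v$. So there are at most $I$ such rounds in the whole run.

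A round that returns gives some $v\in\uc(x)$ with $v\le x_i$. This $v$ is new, because $x_i$ is above no member of $Z$. So there are at most $|H(\LL)|$ such rounds.

Altogether there are $O(n+|H(\LL)|+I)$ searches and other operations. By the previous subsection, their total cost is of the same order. Finally, $n\le|H(\LL)|+1$.\qed
\end{proof}

Keeping track of the alive instances takes exponential time. This can be avoided at the price of at most a logarithmic factor.

\begin{proposition}\label{p:poly}
The diagram of a sorted lattice with a distributive host can be computed deterministically with $O(|H(\LL)|\log n)$ operations and further computation polynomial in $n$.
\end{proposition}

\begin{proof}
Use plain binary search for (\ref{e:first}). In descend$(u)$, maintain a set $C\subseteq X_{k-1}\cap\dn u$ that contains every $y$ with $x<y\le u$, starting with $C=X_{k-1}\cap\dn u$. Choose $v$ minimal in $C$ subject to $|C\cap\dn v|>|C|/2$. If $x\not\le v$, remove $\dn v$ from $C$. Otherwise let $C_j=(C\cap\dn y_j)-\bigcup_{l<j}\dn y_l$, and perform search (\ref{e:second}) with weight $|C_j|$ for outcome $j\le d$ and weight $1$ for outcome $d+1$. These weights add up to at most $|C|$.

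On outcome $j\le d$, replace $u$ by $y_j$ and $C$ by $C_j$. This keeps the invariant, as no $y_l$ with $l<j$ is above $x$. Also, $y_j\in C$ and $y_j<v$, so $|C_j|\le|C|/2$. Thus each round but the last halves $|C|$, and the costs in Lemma~\ref{l:search} telescope to $O(\log n)$ per call.\qed
\end{proof}

By Theorem~\ref{t:lower} with $w=n$, this count is already optimal for lattices of unrestricted width with at most $m$ edges, if $2n\le m\le n^{3/2-\varepsilon}$ for a fixed $\varepsilon>0$.

\subsection{Sorting and the Total Count}

A distributive host also lets us sort by means of searches.

\begin{lemma}\label{l:sort}
With a distributive host, a reverse topological sort can be found with $O(n\log n)$ searches and $O(n\log n)$ other operations.
\end{lemma}

\begin{proof}
Maintain a chain $\Gamma$ in the host, initially $\{\bot,\top\}$. Write $a\lhd b$ if $a\land c<b\land c$ for some $c\in\Gamma$. This relation is irreflexive, contains $<$, and can only grow as $\Gamma$ grows. It is transitive, as one sees by taking the smaller of the two witnesses.

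Given $a\ne b$, one search finds the least $c\in\Gamma$ with $a\land c\ne b\land c$. If these two meets are comparable, then $a\lhd b$ or $b\lhd a$. Otherwise, let $c^-$ precede $c$ in $\Gamma$, and insert $c'=c^-\lor(a\land c)$ between them. Since $b\land c^-=a\land c^-$, distributivity gives
\[
b\land c'=a\land b\land c<a\land c=a\land c',
\]
so that now $b\lhd a$.

Run mergesort on the values $f(x)$, answering its comparisons in this way. All the answers agree with any linear extension of the final relation $\lhd$. So the output is such an extension, and its reverse is the required sort.\qed
\end{proof}

\begin{theorem}\label{t:main}
There is a deterministic algorithm that, given a sorted lattice of width $w$ with $m$ edges and any distributive host, computes the diagram with $O(\Phi(n,w,m))$ operations. For unsorted lattices, $O(n\log n+\Phi(n,w,m))$ operations suffice. Neither $w$ nor $m$ needs to be known. Hence both bounds of Theorem~\ref{t:lower} are tight.
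\end{theorem}

\begin{proof}
To define $\mu$, choose uniformly a pair of integers $(w',m')$ in the range of Theorem~\ref{t:count}, and then choose uniformly a member of $\CC(n,w',m')$. There are polynomially many pairs. So Proposition~\ref{p:edges} and Theorem~\ref{t:count} give $\log(1/\mu(\LL))=O(\Phi(n,w,m))$, and Theorem~\ref{t:entropy} applies.

For unsorted lattices, first run Lemma~\ref{l:sort}. Weigh its searches by the distribution that draws a lattice from $\mu$ and permutes its names at random. For this distribution $I=O(n\log n+\Phi(n,w,m))$, which therefore bounds the cost of sorting. The last claim holds because $\Phi$ is monotone in $w$ and $m$.\qed
\end{proof}

\section{Beyond Distributivity}\label{s:other}

\subsection{Modular Hosts}

An example in \cite{BT11} shows that the iPred test fails in a modular lattice. A simple argument with one hidden pair shows that no other test can recover the bound of Theorem~\ref{t:main}.

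\begin{theorem}\label{t:modular}
Let $4\le w\le n$. Every algorithm, even a randomized one, that computes the diagrams of the lattices in $\CC(n,w,2n)$, given with arbitrary modular hosts, makes $\Omega(nw)$ operations on some input.
\end{theorem}

\begin{proof}
Let $r=\lfloor w/4\rfloor$ and $t=\lfloor n/w\rfloor$. Let $K$ be the modular lattice with a top, a bottom, and pairwise incomparable elements $a_1,\ldots,a_r,b_1,\ldots,b_r$. It has the host $K\times K$, with top and bottom preserved and
\[
f(a_i)=(a_i,\top),\qquad f(b_j)=(b_j,b_j).
\]
To form the \emph{base} input, stack $t$ copies of $K$ and a chain so as to reach $n$ elements, and stack the hosts likewise. A stack of modular lattices is modular. In each copy, sort the $a_i$ before the $b_j$.

There are $tr^2$ \emph{variants}. Each selects a copy and a pair $(i,j)$, adds the relation $b_j<a_i$ there, and changes $f(a_i)$ to $(b_j,\top)$. The new map is again an injective join-homomorphism. All these lattices are in $\CC(n,w,2n)$, and their diagrams differ.

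In a run on the base input, an operation \emph{touches} a variant if its two arguments lie in the selected copy and are $a_i$ and $b_j$, or are host elements with first coordinates $a_i$ and $b_j$. An operation touches at most one variant.

Fix a variant, and let $\sigma$ be the map on the host that replaces a first coordinate $a_i$ by $b_j$ in the selected copy. The embedding of the variant is $\sigma\circ f$. If $\{u,v\}\ne\{a_i,b_j\}$, replacing $a_i$ by $b_j$ embeds the sublattice $\{\bot,u,v,\top\}$ into $K$. By induction, until the variant is touched, the run on it with the same coins receives the same answers, and its host values are the images under $\sigma$ of those in the base run.

If the expected cost on the base input is $T$, some variant is touched with probability at most $T/(tr^2)$. Being right with probability $2/3$ on both inputs requires this to be at least $1/3$.\qed
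\end{proof}

Given the bound $w$, one can ignore the host and use $O(n(w+\log n))$ comparisons \cite{DKMRV11}. So Theorem~\ref{t:modular} is tight for $w\ge\log n$.

The base lattice also shows that sorting is costly with no host. A deterministic sort must apply an operation to every incomparable pair, since any one of them could be made comparable in either direction without changing other answers. That takes $\Omega(nw)$ operations. The $O(n\log n)$ allowed for sorting in \cite{BT11} thus presupposes more than the operations of $\LL$, such as the sizes of intents in FCA.

\subsection{Lattices of Equivalence Relations}

A concept lattice on $k$ attributes has at most $kn$ edges. A family of equivalence relations on $k$ points that is closed under intersection is a closure system on pairs, so it has at most $k^2n$. For families closed under join, the size of the output already rules out a time polynomial in $k$ per element, however the relations are accessed.

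\begin{theorem}\label{t:part}
Let $\LL$ be a lattice of partitions of a $k$-element set, ordered by refinement, whose join is the usual join of partitions. Then $|H(\LL)|\le2k^{\sqrt k}\,n$. For every $t\ge1$ there is such a lattice with $k=8t^2+1$ and $|H(\LL)|\ge2^t\,n/3$.
\end{theorem}

\begin{proof}
For $x\prec y$, consider the blocks of $x$ that are not blocks of $y$. If all have more than $\sqrt k$ points, then $y$ arises by grouping the fewer than $\sqrt k$ blocks of $x$ of that size. Each $x$ admits at most $k^{\sqrt k}$ such $y$. Otherwise one of them, $B$, has at most $\sqrt k$ points. No other lower cover of $y$ has $B$ as a block, or $B$ would be a block of their join $y$. So each $y$ admits at most $k^{\sqrt k}$ such $x$.

For the example, let $F$ be the field with $4^t$ elements. Consider partial words of length $2t$ over $F$, the join of two words being their restriction to the positions where they agree. Take the Reed--Solomon codewords, which list the values at $2t$ fixed points of a polynomial of degree at most $t$. Add all words with at most $t$ defined positions, and a bottom element. Distinct codewords agree in at most $t$ positions, so the family is closed under join. It has $n\le|F|^{t+1}+4^t|F|^t+1\le3|F|^{t+1}$ elements, and each of the $|F|^{t+1}$ codewords has $\binom{2t}t\ge2^t$ upper covers.

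To turn words into partitions, take one special point and $2t$ pairs of points for each position. Read each symbol as $2t$ bits, and let it select one point from each pair of its position. The points selected by a symbol form a block, and all unselected points form a block with the special point. The bottom becomes the discrete partition. This map is injective. It preserves joins: if a word has a symbol that a second word does not share, the block of that symbol contains a point of the second word's special block, and merges with it.\qed
\end{proof}

\section{Conclusions and Future Work}\label{s:conc}

With a distributive host, the $O(nw)$ operations of iPred can be reduced to $\Theta(n\sqrt w)$ in the worst case, and to $\Theta(n\log w)$ for diagrams with at most $2n$ edges, and no further (for sorted inputs and $12\le w\le n$). With a modular host they cannot be reduced. Distributivity, which \cite{BT11} introduced to make one test correct, thus also governs the complexity of the problem.

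Our upper bounds concern the number of operations. We do not know whether the total running time, with unit-cost operations, can be made nearly linear in the number of edges, nor whether the bound $O(\Phi)$ can be reached with polynomial overhead. The iPred test remains valid in join-semidistributive hosts, where Lemma~\ref{l:normal} is not available, and it would be interesting to know the cost of sparse diagrams there. Finally, Theorem~\ref{t:part} leaves a factor of $\log k$ open in the exponent.

\section{Appendix}

We prove Lemma~\ref{l:c4} by the method of Kleitman and Winston \cite{KW82}, following the exposition in \cite{Sam15} and keeping track of the number of edges. We use the following statement \cite[Lemma~1]{Sam15}.

\begin{quote}
Let $Q$ be a graph on $N$ vertices, $s$ an integer, and $R$ and $\beta\in[0,1]$ reals with $R\ge\exp(-\beta s)N$. Suppose that every set $U$ of at least $R$ vertices spans at least $\beta\binom{|U|}2$ edges. Then, for $d\ge s$, the graph $Q$ has at most $\binom Ns\binom R{d-s}$ independent sets of size $d$.
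\end{quote}

\begin{proof}[of Lemma~\ref{l:c4}]
If $e\le\nu$, then $g(e,\nu^{3/2})\ge(e/2)\log\nu$, and the trivial bound $\nu^{2e}$ suffices. It also suffices if $\nu$ is bounded. So let $\nu$ be large and $e>\nu$, in which case $g(e,\nu^{3/2})\ge(\nu/2)\log\nu$.

Order the vertices so that each $v_i$ has minimum degree, say $d_i$, in the graph $G_i$ induced by $v_1,\ldots,v_i$. Then $\sum_id_i=e$. There are at most $\nu^{2\nu}$ choices for the order and the $d_i$, which we can afford. By (\ref{e:super}), it suffices to show that, given $G_{i-1}$ and $d=d_i$, there are $2^{O(g(d,\sqrt\nu))}$ choices for the neighborhood of $v_i$ in $G_i$.

If $d\le\nu^{2/5}$, then $g(d,\sqrt\nu)\ge(d/10)\log\nu$, and the bound $\nu^d$ suffices. Otherwise, let $Q$ link two vertices of $G_{i-1}$ if they have a common neighbor there. By $C_4$-freeness, that neighbor is unique, and the neighborhood of $v_i$ is independent in $Q$. All degrees in $G_{i-1}$ are at least $d-1$. Let $R=2\nu/(d-1)$. For $|U|\ge R$, put $\tau=|U|(d-1)/\nu\ge2$. By convexity, the number of edges of $Q$ inside $U$ is
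\[
\sum_z\binom{\deg(z,U)}2\ge\nu\,\frac{\tau(\tau-1)}2\ge\frac{\nu\tau^2}4\ge\frac{(d-1)^2}{2\nu}\binom{|U|}2,
\]
where $\deg(z,U)$ counts the neighbors of $z$ in $U$, within $G_{i-1}$.

Apply the quoted statement with $\beta=\min\{1,(d-1)^2/(2\nu)\}$ and $s=\lceil\beta^{-1}\ln\nu\rceil=O(\nu^{1/5}\log\nu)$. For large $\nu$ we have $\nu^s\le2^d$, $s\le d/2$ and $R\le4\nu/d$. The number of neighborhoods is thus at most
\[
2^d\Bigl(\frac{3R}{d-s}\Bigr)^{d-s}\le2^d\Bigl(2+\frac{24\nu}{d^2}\Bigr)^d=2^{O(g(d,\sqrt\nu))},
\]
as required.\qed
\end{proof}

\end{document}
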